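# Sequential Sampling Algorithms: Sharp Expansions for Expected Error and Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential estimator reads random examples and announces, after each one, an estimate and a bound $\epsilon_t$ on its relative error. With probability $1-\delta$, all its announcements must be true. Gavaldà and Watanabe gave lower bounds on $\epsilon_t$ for frequency and advantage estimation by the empirical mean, and later work identified the order $\sqrt{\ln\ln t/t}$ for general estimators. For both tasks, we determine how small the moments of $\epsilon_t$ and the expected running time can be, asymptotically and among all estimators. A bound is attainable exactly when a certain differential inequality has a nonnegative solution. This yields the leading constant and an infinite expansion in which every coefficient is sharp. The upper bounds hold at every parameter value, and the lower bounds at almost every value.

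**Key words:** Sequential sampling, confidence sequences, lower bounds, iterated logarithm, oscillation criteria.

## 1 Introduction

When a database is too large to read, a quantity $\mu$ defined by it must be estimated from randomly chosen records. The number of records needed for a given relative accuracy depends on $\mu$, and the user may not have chosen an accuracy in advance. A *sequential estimator* handles both difficulties. After the $t$th record it announces an estimate $\mu_t$ and an error bound $\epsilon_t$, and the user may stop whenever satisfied.

Gavaldà and Watanabe [8] asked how fast $\epsilon_t$ can decrease. Assuming a normal approximation, they obtained lower bounds of order $\sqrt{\ln(1/\delta)/(t\mu_t)}$ for estimating a frequency and $\sqrt{\ln(1/\delta)/(t\mu_t^2)}$ for estimating the advantage of a classifier. They pointed out two limitations:

(1) The estimate is required to be the empirical one.

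(2) Only the error probability at step $t$ is counted, although all steps share the allowance $\delta$.

Duchi and Haque [4] removed both limitations, up to constant factors, for error bounds that do not depend on the data. We allow arbitrary randomized estimators and data-dependent error bounds. For a frequency $p$, we show that the best possible bound on the mean of $\epsilon_t$ is

$$
(1-\delta)\sqrt{\frac{2(1-p)}{pt}\left(\ell_2+\frac52\ell_3+\ln\frac{2}{\sqrt\pi}-\frac1{2\ell_3^2}-\frac1{2\ell_3^2\ell_4^2}-\frac1{2\ell_3^2\ell_4^2\ell_5^2}-\cdots\right)},\tag{1}
$$

where $\ell_j$ is the $j$-fold iterated logarithm of $t$. The meaning is as follows. If the series is cut after the constant term or any later term, one estimator meets the bound for every $p$ and all large $t$. If any retained coefficient is lowered, every estimator violates the bound infinitely often, at almost every $p$.

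Our contributions are these.

1. We give a necessary and sufficient condition for a bound on the $q$th moment of $\epsilon_t$ to be attainable, for every $q\ge1$ (Theorems 1 and 2). Expansion (1) is a special case.
2. We prove the same characterization for the expected time to reach accuracy $\epsilon$ (Theorem 3), and for advantage estimation (Theorem 4).
3. We show that optimality dictates how $\delta$ is spent over time. Consequently, no estimator is optimal for both mean error and mean running time.

All results are asymptotic, with $p$ and $\delta$ fixed, and time is measured in examples read. Our matching estimator has a very long initial phase and is not meant for practical use.

## 2 Previous Work

We describe the closest results and the ideas we borrow.

**Example 1.** When a single accuracy is given in advance, Dagum et al. [2] determine the cost of frequency estimation up to a constant factor. Huber [11] gives algorithms with sharper constants. No iterated logarithm arises there, because only one announcement has to be true.

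**Example 2.** Sequential estimators correspond to the *confidence sequences* of Darling and Robbins [3]. Mixtures of likelihood ratios [16] and related constructions [10, 14] give error of order $\sqrt{\ln\ln t/t}$, and can attain the constant in the law of the iterated logarithm. Our upper bound uses the standard running intersection of likelihood-ratio intervals, analyzed with a mixture of Robbins's type. For deterministic boundaries around the empirical mean, Erdős's integral test [5] puts the critical coefficient of $\ell_3$ at $3/2$. The coefficient $5/2$ in (1) accompanies a smaller leading constant.

**Example 3.** Farrell [6] found the leading term of the expected time needed to test one parameter value against nearby values. The factor $1-\delta$ already appears in his work. Agrawal, Ram and Ramdas [1] extend the order of this bound to general hypotheses and leave higher-order optimality open. For estimation, Duchi and Haque [4] prove that a deterministic error bound exceeds a constant times $\sqrt{\ln\ln t/t}$ infinitely often.

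**Example 4.** Shekhar and Ramdas [17] bound the expected time for a confidence sequence to reach a given width. Orabona [13] obtains sharp leading terms for this time as $\delta\to0$. We keep $\delta$ fixed and let the width tend to zero.

Our lower bound uses Pratt's idea [15] of writing an expected length as an integral of false-coverage probabilities. It also averages a cost over alternatives, as in the theory of Bayes tests of power one [12]. The series in (1) comes from a variant of the classical logarithmic scale of oscillation criteria [9].

## 3 Our Framework and a Generic Estimator Algorithm

The examples $X_1,X_2,\ldots$ are independent 0/1 variables with mean $p\in(p_0,1)$, and the target is $\mu=p-p_0$. Here $p_0=0$ for frequency estimation and $p_0=1/2$ for advantage estimation. We write $\bar X_t$ for the empirical mean, $\sigma=\sigma_p=\sqrt{p(1-p)}$, and $\mathrm{kl}$ for the Bernoulli relative entropy.

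Fix $\delta\in(0,1)$. An *estimator* computes $\mu_t$ and $\epsilon_t\ge0$ from $X_1,\ldots,X_t$ and an independent random seed, so that for every $p$,

$$
\Pr\nolimits_p[\,\forall t:\ |\mu_t-\mu|\le\epsilon_t\mu\,]\ \ge\ 1-\delta .
$$

Fix $q\ge1$ and put

$$
v_t=\ln\ln t,\qquad \Lambda(v)=v+\frac52\ln v+\ln\frac{2}{q\sqrt\pi}.
$$

A *correction* is a bounded Lipschitz function $r$ on a half-line $[s_0,\infty)$. We ask for which corrections an estimator can satisfy, as $t\to\infty$,

$$
\big(E_p[\epsilon_t^q]\big)^{1/q}\ \le\ (1-\delta)^{1/q}\,\frac{\sigma}{\mu}\sqrt{\frac2t\Big(\Lambda(v_t)+r(\ln v_t)+O(v_t^{-1/3})\Big)}.\tag{2}
$$

The implied constant may depend on $p$.

Our algorithm, shown in Figure 1, has a starting time $n_0$ and thresholds $\Gamma_t$ as parameters. It maintains an interval $I_t$ of candidates for $p$. Let $\tau_m$ be the first $t$ with $m\notin I_t$, and let

$$
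S_m(t)=\Pr\nolimits_m[\tau_m>t],\qquad S_m(\infty)=\Pr\nolimits_m[\tau_m=\infty].
$$

These quantities do not depend on the output rule, so the rule may use them.

```
procedure IntervalEstimator
  draw ζ and U independently and uniformly from [0,1];
  I_0 := (p_0, 1);
  for t = 1, 2, ... do
    read X_t;
    J_t := { m : t·kl(X̄_t, m) < Γ_t + ζ/t };
    if t ≥ n_0 then I_t := I_{t-1} ∩ J_t else I_t := I_{t-1};
    if I_t is nonempty and U ≤ sup{ (1-δ)/S_m(∞) : m in I_t } then
      let a < b be the endpoints of I_t - p_0;
      output ( 2ab/(a+b), (b-a)/(a+b) );
    else output ( X̄_t - p_0, 0 );
  end-for
```

Figure 1: The Interval Estimator Algorithm

Suppose that $S_m(\infty)\ge1-\delta$ for all $m$. All outputs are correct on the event $\{\tau_p=\infty,\ U\le(1-\delta)/S_p(\infty)\}$, which has probability $1-\delta$. Hence the algorithm is an estimator. The variable $U$ deliberately uses up any remaining failure probability, and $\zeta$ smooths the dependence on $m$.

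### 3.1 Admissible Corrections

Call $r$ *admissible* if, for some $C\ge0$ and $\tilde r(s)=r(s)+Ce^{-s/3}$, a locally Lipschitz function $y\ge0$ satisfies

$$
y'(s)\ \le\ y(s)-\exp\big(y(s)-1-\tilde r(s)\big)\tag{3}
$$

for almost all large $s$. Increasing $r$ preserves admissibility.

We may take $y$ to be bounded and to satisfy (3) with equality. Indeed, the solution of the equation with the same initial value stays above $y$, by the comparison theorem. It is bounded above because the right side is negative for large $y$.

**Proposition 1.** *Let $\Pi_0=s$, $\Pi_1=s\ln s$, $\Pi_2=s\ln s\ln\ln s$, and so on. For $k\ge0$, the correction*

$$
r(s)=-\frac12\sum_{j<k}\Pi_j^{-2}-\frac c2\,\Pi_k^{-2}
$$

*is admissible if and only if $c\le1$. In particular, $0$ is admissible and no negative constant is.*

**Proof.** Let $u_k=\sum_{j\le k}1/\Pi_j=\Pi_k'/\Pi_k$. Differentiation gives $u_k'+u_k^2/2=-\frac12\sum_{j\le k}\Pi_j^{-2}$.

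If $c\le1$, take $y=1+u_{k+1}$. For large $s$,

$$
y-1-\ln(y-y')=u_{k+1}'+u_{k+1}^2/2+O(s^{-3})\le r,
$$

which is (3) with $C=0$.

Now let $c>1$, and suppose that a bounded $y$ satisfies (3) with equality. Then $u=y-1-\tilde r$ satisfies, for large $s$,

$$
u'+(e^u-1-u)=\tilde r-\tilde r'=r+O(s^{-3})<0 .
$$

So $u$ decreases to a limit. The limit is $0$, since otherwise $u'$ would stay below a negative constant. Thus $u>0$, and $u'+u^2/2\le r+O(s^{-3})$.

Put $D=\Pi_k(u-u_k)$. Subtracting the identity for $u_k$ gives $D'\le-(D^2+b^2)/(2\Pi_k)$ for large $s$, where $b=\sqrt{(c-1)/2}$. Since $\int^\infty ds/\Pi_k=\infty$, this forces $\arctan(D/b)\to-\infty$, a contradiction. $\square$

### 3.2 Tools for the Analysis

Implied constants may depend on $\delta$, $q$ and $r$. They are uniform when the Bernoulli parameters stay in a compact subset of $(p_0,1)$. We use four known facts.

**(T1)** Let $B_i$ be the partial sums of independent copies of $X_1-p$, or of $p-X_1$. For $\gamma>0$ and $k,x\ge0$,

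$$
\Pr[\,\exists i\ge k:\ B_i\ge\gamma i+x\,]\le e^{-2\gamma^2k-4\gamma x}.
$$

This is the maximal inequality for Hoeffding's supermartingale $\exp(4\gamma B_i-2\gamma^2i)$.

**(T2)** By Pinsker's inequality, the laws of $n$ examples under $m$ and $m'$ have total variation distance $O(|m-m'|\sqrt n)$.

**(T3)** Let $L_t(\theta)$ be the likelihood ratio of $m+\theta$ to $m$ after $t$ examples. Put $Z_t=\sqrt t(\bar X_t-m)/\sigma_m$ and $x=\theta\sqrt t/\sigma_m$. Then $\ln L_t$ is affine in $Z_t$, with a slope that increases in $\theta$, so we may treat $Z_t$ as a real variable. It is also concave in $\theta$, with maximum $t\,\mathrm{kl}(\bar X_t,m)$ at $x=Z_t$. For $|x|,|Z_t|\le\ln t$, Taylor's formula gives

$$
\ln L_t=xZ_t-x^2/2+O(t^{-1/3}).
$$

**(T4)** (Garivier [7].) For all $m\in(0,1)$, $\Gamma>1$ and $n\ge2$,

$$
\Pr\nolimits_m[\,\exists t\le n:\ t\,\mathrm{kl}(\bar X_t,m)\ge\Gamma\,]\le 2e\lceil\Gamma\ln n\rceil e^{-\Gamma}.
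$$

Finally, for small $\theta\ne0$ we write $v(\theta)=\ln\ln\theta^{-2}$. If $|\theta|\sqrt t$ lies between two fixed powers of $v_t$, then $\ln\theta^{-2}=\ln t+O(\ln v_t)$, and therefore

$$
v(\theta)=v_t+O(e^{-v_t/2}).\tag{4}
$$

## 4 Case Study (1): Frequency Estimation

In this section $\mu=p$. We keep both symbols so that the proofs can be reused in Section 5.

### 4.1 An Upper Bound

**Theorem 1.** *If $r$ is admissible, there is a frequency estimator that satisfies (2) at every $p\in(0,1)$.*

**Proof. Step 1 (The thresholds).** Take a bounded $y\ge0$ with equality in (3), and put $\kappa=y-y'$. Then $\ln\kappa=y-1-\tilde r$ is bounded and Lipschitz. For large real $v$ and $t$, define

$$
R(v)=\frac{q\,y(\ln v)}{2v},\qquad \Gamma_t=\Lambda(v_t)-\ln\kappa(\ln v_t),\qquad \psi_t=\sqrt{2\Gamma_t}.
$$

Since $R'(v)=-q\kappa(\ln v)/(2v^2)$, the function $R$ decreases to $0$, and

$$
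|R'(v_t)|\,e^{\Gamma_t-v_t}=\sqrt{v_t/\pi}.\tag{5}
$$

When $j\le v_t<j+1$, we have $\Gamma_t\ge j+\frac52\ln j-O(1)$. By (T4), the true parameter is discarded during these steps with probability $O(j^{-3/2})$, uniformly over all of $(0,1)$. We can therefore fix $n_0$ so that $S_m(\infty)\ge1-\delta$ for all $m$. Figure 1 is now an estimator. The law of large numbers also gives $\epsilon_t\to0$ almost surely, as required in [8].

**Step 2 (The survival probability).** We show that, uniformly for $m$ in a compact set,

$$
S_m(t)=S_m(\infty)\big(1+R(v_t)+O(v_t^{-3/2})\big).\tag{6}
$$

Let $\nu$ be the symmetric measure on a small punctured neighborhood of $0$ with $\nu\{|\theta|\le\eta\}=R(v(\eta))$. Its density is $|R'(v(\theta))|e^{-v(\theta)}/|\theta|$. The mixture $M_t=\int L_t\,d\nu$ is a nonnegative martingale under $m$.

This martingale tends to $0$. Indeed, the part with $|\theta|>\eta$ tends to $0$ by the law of large numbers and concavity. Fatou's lemma then gives $E_mM_\infty\le R(v(\eta))$ for every small $\eta$.

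Write $v=v_t$ and suppose $|Z_t|=\psi_t+O(t^{-1/3})$. Split $M_t$ into three ranges of $x=\theta\sqrt t/\sigma_m$.

- For $|x|\le v^{-2}$ we have $L_t\le2$, so the contribution is $O(1/v)$.
- For $|x|>v$, concavity gives $L_t\le e^{-v^2/4}$.
- By (T3) and (4), the remaining range contributes

$$
(1+O(e^{-v/2}))\,|R'(v)|e^{-v}\int_{v^{-2}<|x|\le v}e^{xZ_t-x^2/2}\frac{dx}{|x|}
=(1+O(v^{-1/2}))\,|R'(v)|e^{\Gamma_t-v}\frac{\sqrt{2\pi}}{\psi_t}.
$$

By (5), $M_t=1+O(v^{-1/2})$. As $M_t$ is convex in $Z_t$, we also have $M_t\le2$ for all smaller $|Z_t|$.

On $\{\tau_m>t\}$, Pinsker's inequality and (T3) give $|Z_t|\le\psi_t+O(t^{-1/3})$. One further example changes $Z_t$ by $O(t^{-1/2})$, so $|Z_t|=\psi_t+O(t^{-1/3})$ on $\{\tau_m=t\}$. Thus the stopped martingale is bounded, and optional stopping yields

$$
\int\Pr\nolimits_{m+\theta}[\tau_m>t]\,\nu(d\theta)=E_m[M_t;\tau_m>t]=(1+O(v^{-1/2}))\,(S_m(t)-S_m(\infty)).
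$$

Split the left side into the same ranges. The first has mass $R(v)+O(e^{-v/2})$, and its integrand is $S_m(t)+O(v^{-2})$ by (T2). In the second, the integrand is $O(v^{-2})$ by Chebyshev's inequality. The third has mass $O(e^{-v/2})$. So the left side is $S_m(t)R(v)+O(v^{-2})$, and (6) follows.

**Step 3 (The distribution of the error).** Fix $p$ and put $w_t=\mu\epsilon_t\sqrt t/\sigma$. For a large real $t_*$, let $v=v_{t_*}$, $\psi=\psi_{t_*}$ and $K=\ln^2v$. Call an integer $t$ *near* $t_*$ if $|t/t_*-1|\le3K/\psi^2$.

We construct a random variable $G\in[0,K]$, with $EG\ge1-O(1/v)$, such that for all $t$ near $t_*$ and all $x\ge0$,

$$
\Pr\nolimits_p[w_t>x]\ \le\ \rho\,\Pr\!\left[\psi-\frac{G-v^{-1/3}}{\psi}>x\right]+O(v^{-5}),\tag{7}
$$

where $\rho=(1-\delta)(1+R(v)+O(v^{-3/2}))$.

Let $W=[p-t^{-1/3},p+t^{-1/3}]$. By (T1), except with probability $2e^{-t^{1/3}/4}$, we have $|\bar X_j-p|\le t^{-1/3}/2$ for all $j\in[t/2,t]$. In that case Pinsker's inequality gives $J_j\subset W$ for these $j$. Expanding $\mathrm{kl}$ within $W$, we get

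$$
J_j\subset\Big\{m:\ |m-\bar X_j|\le\frac{\sigma(\psi+v^{-2})}{\sqrt j}\Big\},\qquad
w_t\le(1+O(t^{-1/3}))\frac{\sqrt t\,|I_t|}{2\sigma}.\tag{8}
$$

In particular, taking $t_*=t$,

$$
\Pr\nolimits_p[w_t>\psi_t+1/\psi_t]\le2e^{-t^{1/3}/4}.\tag{9}
$$

Next let $n=\lfloor t^{1/12}\rfloor$. When $J_t\subset W$, a positive $\epsilon_t$ requires the event

$$
\mathcal A=\Big\{I_n\cap W\ne\emptyset,\ \ U\le\sup_{m\in W}(1-\delta)/S_m(\infty)\Big\}.
$$

The function $j\,\mathrm{kl}(\bar X_j,\cdot)$ varies by $O(jt^{-1/3})$ on $W$, and the threshold $\Gamma_j+\zeta/j$ has density at most $j$. Hence $I_n$ meets $W$ without containing it with probability $O(n^3t^{-1/3})=O(t^{-1/12})$. Together with (T2), this gives

$$
\Pr\nolimits_p[I_n\cap W\ne\emptyset]=S_m(n)+O(t^{-1/12})\qquad\text{for every } m\in W.
$$

Since $R(v_n)=R(v)+O(v^{-2})$, equation (6) shows that $\Pr_p[\mathcal A]\le\rho$.

It remains to measure the gain from intersecting recent intervals. Let $k=\lfloor t_*K/\psi^2\rfloor$, $\gamma=\sigma\psi/(2\sqrt{t_*})$ and $B_i=\sum_{l=t-i+1}^t(X_l-p)$. Define

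$$
G^\pm=\frac{2\gamma}{\sigma^2}\max_{0\le i\le k}(\pm B_i-\gamma i),\qquad G=\min\Big\{K,\frac{G^++G^-}2\Big\}.
$$

The variable $G$ depends only on the last $k$ examples. So it is independent of $\mathcal A$, and its law is the same for all $t$ near $t_*$.

By (T1), except with probability $O(v^{-5})$, we have $|\bar X_j-p|\le(\ln v)/\sqrt t$ for all $j\ge t/2$. Then (8) holds, and for $j=t-i$ with $0\le i\le k$,

$$
\bar X_j-\bar X_t=-\frac{B_i}t+\frac it(\bar X_j-p)=-\frac{B_i}{t}+O\Big(\frac{K\ln v}{\psi^2\sqrt t}\Big),
$$

$$
\frac{\sigma\psi}{\sqrt j}=\frac{\sigma\psi}{\sqrt t}+\frac{\gamma i}t+O\Big(\frac{K^2}{\psi^3\sqrt t}\Big).
$$

Use in (8) the best $j$ for each endpoint of $I_t$. This gives $w_t\le\psi-G/\psi+O(K\ln v/\psi^2)$. Since $K\ln v/\psi=o(v^{-1/3})$, inequality (7) follows.

To bound $EG$, let $\alpha>0$ solve $Ee^{\alpha(B_1-\gamma)}=1$, so that $\alpha=(2\gamma/\sigma^2)(1+O(\gamma))$. Increments are at most $1$, so optional stopping gives

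$$
\Pr\Big[\sup_{i\ge0}(B_i-\gamma i)>x\Big]\ge e^{-\alpha(x+1)}
$$

for an infinite walk with these increments. Without the restriction $i\le k$, the mean of $G^+$ would therefore be at least $1-O(\gamma)$. The same holds for $G^-$. By (T1), the restriction costs $O(e^{-\sigma^2K/2})$ and the cap at $K$ costs $O(e^{-2\sigma^2K})$. Thus $EG\ge1-O(1/v)$.

**Step 4 (Conclusion).** Take $t_*=t$ and integrate (7) against $qx^{q-1}dx$ up to $\psi+1/\psi$. Larger values contribute negligibly, by (9) and $\epsilon_t\le1$. We obtain

$$
E_p[w_t^q]\le(1-\delta)\psi^q\big(1+R(v)-q/\psi^2+O(v^{-4/3})\big).
$$

Consequently, with $y$ and $\kappa$ evaluated at $\ln v$,

$$
\frac{(E_p[w_t^q])^{2/q}}{2(1-\delta)^{2/q}}\le\Lambda(v)-\ln\kappa+y-1+O(v^{-1/3})=\Lambda(v)+r(\ln v)+O(v^{-1/3}).
$$

This is (2). $\square$

### 4.2 A Lower Bound

We now prove the converse, for an arbitrary estimator.

**Theorem 2.** *For every frequency estimator there is a set $\mathcal N$ of Lebesgue measure zero with the following property. If (2) holds at some $p\notin\mathcal N$ with a correction $r$, then $r$ is admissible.*

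**Remark.**

1. With $q=1$, Theorems 1 and 2 and Proposition 1 prove the claims made about (1). To remove the $O$-term from the upper bound, apply Theorem 1 with one more term of the series.
2. The theorem makes no claim at a prescribed $p$ or a prescribed finite $t$. For finite-time lower bounds involving $\ln(1/\delta)$, see [2, 4].

**Proof.** Let $I_t$ now be the set of $m$ for which the first $t$ announcements are true. Each announcement imposes two linear inequalities on $m$, so the $I_t$ are nested intervals. Define $\tau_m$ and $S_m$ from them as before. Then $S_m(t)\ge1-\delta$. For real $t$, we read $I_t$ and $\epsilon_t$ at $\lfloor t\rfloor$.

It suffices to treat $p$ in the interior of a fixed compact interval $\mathcal C$. For a large integer $V$, put $n_1=\exp(e^V)$, $n_2=\exp(e^{V+1})$, and

$$
\Theta=\{\theta:\ V+V^{-4}\le v(\theta)\le V+1-V^{-4}\},\qquad \lambda(d\theta)=\frac{d\theta}{|\theta|\ln\theta^{-2}}.
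$$

The measure $\lambda$ equals $\frac12dv$ on each side of $0$, so $\lambda(\Theta)=1-2V^{-4}$. Let

$$
\xi(m,\theta)=\min\{|\theta|\sqrt{\tau_m},\,V\},\qquad h(m,\theta)=E_{m+\theta}[\xi(m,\theta)].
$$

Finally, let $\beta$ range over a compact subset of $(0,\infty)$, on which implied constants may depend. Put $\chi(v)=\sqrt{2(\Lambda(v)+\ln\beta)}$ and $\bar\chi=\int_V^{V+1}\chi(v)\,dv$.

**Step 1 (The cost of discarding one candidate).** We show that for $m\in\mathcal C$,

$$
\frac1{\sigma_m}\int_\Theta h(m,\theta)\,d\lambda\ \ge\ \bar\chi S_m(n_1)-(1+O(V^{-1/2}))\frac{\sqrt2\,\beta V^{3/2}}q\big(S_m(n_1)-S_m(n_2)\big)-O(V^{-3/2}).\tag{10}
$$

Write $x=|\theta|\sqrt{\tau_m}/\sigma_m$ and

$$
Q(\theta)=\big(\chi(v(\theta))-x\big)\,\mathbf 1\{V^{-2}<x\le V,\ n_1<\tau_m\le n_2\}.
$$

For $\theta\in\Theta$, the first condition in the indicator implies the second. Hence

$$
\xi(m,\theta)/\sigma_m\ \ge\ \min\{x,V\}\ \ge\ \chi(v(\theta))\,\mathbf 1\{x>V^{-2}\}-Q(\theta).
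$$

By (T2), $\Pr_{m+\theta}[x>V^{-2}]\ge S_m(n_2)-O(V^{-2})$. So the first term on the right contributes at least $\bar\chi S_m(n_2)-O(V^{-3/2})$.

For the second term, note that $|Q|\le V$. By (4), $Q$ vanishes unless $v(\theta)$ is within $V^{-4}$ of $[V,V+1]$. We may therefore extend the integral to all $\theta$ at a cost of $O(V^{-3})$. Changing measure gives

$$
\int_\Theta E_{m+\theta}[Q]\,d\lambda=E_m\Big[\int Q\,L_{\tau_m}\,d\lambda;\ n_1<\tau_m\le n_2\Big]+O(V^{-3}).\tag{11}
$$

We bound the inner integral for each outcome. Let $\tau_m=t$, $v=v_t$, $Z=Z_t$ and $b=\chi(v)+V^{-2}$. By (4), the inner integral is at most $e^{-v}(H_++H_-)$, where

$$
H_\pm=\int_{V^{-2}}^V(b-x)\,L_t(\pm x\sigma_m/\sqrt t)\,\frac{dx}x .
$$

Here the term $V^{-2}$ in $b$ absorbs the errors from (4), whatever the sign of the integrand.

Assume $Z\ge0$, the other case being symmetric. Then $L_t\le1$ for negative $\theta$, so $H_-\le V$. We claim that

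$$
H_+\le(1+O(1/b))\,\sqrt{2\pi}\,b^{-2}e^{b^2/2}.\tag{12}
$$

*Case $Z\le b-1$.* Here $L_t\le2e^{Z^2/2}$, so $H_+\le2Ve^{(b-1)^2/2}$. This is smaller than the right side of (12).

*Case $Z=b+d$ with $|d|\le1$.* With $u=x-b$, we have

$$
\frac{b-x}x=-\frac ub+\frac{u^2}{b^2}-\frac{u^3}{b^2x}.
$$

Apply (T3) and integrate against $e^{Z^2/2}e^{-(u-d)^2/2}$. This gives

$$
H_+=\sqrt{2\pi}\,e^{Z^2/2}\Big(-\frac db+\frac{1+d^2}{b^2}+O(b^{-3})\Big).
$$

Put $z=bd+d^2/2$. Since $d^2\le2|z|/b$, the last formula becomes

$$
H_+=\sqrt{2\pi}\,b^{-2}e^{b^2/2}\cdot e^z\Big(1-z+O\Big(\frac{1+|z|}b\Big)\Big).
$$

For $z\ge2$ this is negative. For $z\le2$, the quantity $e^z(1+|z|)$ is bounded and $e^z(1-z)\le1$. So (12) holds.

*Case $Z>b+1$.* By the slope property in (T3), the ratio $L_t(x\sigma_m/\sqrt t)/L_t(b\sigma_m/\sqrt t)$ decreases in $Z$ when $x<b$ and increases when $x>b$. Hence $H_+/L_t(b\sigma_m/\sqrt t)$ decreases in $Z$. It is negative at $Z=b+1$ by the previous case, so it stays negative.

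This proves (12). By the definition of $\chi$, the inner integral in (11) is at most $(1+O(V^{-1/2}))\sqrt2\,\beta V^{3/2}/q$. Finally, write $\bar\chi S_m(n_2)=\bar\chi S_m(n_1)-\bar\chi(S_m(n_1)-S_m(n_2))$. Since $\bar\chi=O(V^{1/2})$, the last term fits in the error factor, and (10) follows.

**Step 2 (Exchanging the candidate and the truth).** Inequality (10) fixes the candidate and averages over the true parameter. We need the reverse. Let $\mathcal D=\{\tau_p>n_1\}$. We show that for almost every $p$ and all large $V$,

$$
\int_\Theta E_p[\xi(p-\theta,\theta);\mathcal D]\,d\lambda\ \ge\ \int_\Theta h(p,\theta)\,d\lambda-V^{-2}.\tag{13}
$$

The exceptional $p$ form the set $\mathcal N$.

Consider a random function $g:\mathbb R\to[0,1]$, determined by $n$ examples and the seed, whose sets $\{g>c\}$, $c>0$, are intervals. For every outcome, $\int|g(m+\eta)-g(m)|\,dm\le2|\eta|$. Cut a compact parameter interval into cells of length about $a$, and within each cell replace $\Pr_p$ by the law at one point of the cell. By (T2), for any $\theta$ and small $\eta$,

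$$
\int E_p|g(p-\theta+\eta)-g(p-\theta)|\,dp=O(a\sqrt n+|\eta|/a)=O\big((|\eta|\sqrt n)^{1/2}\big),\tag{14}
$$

on choosing $a=(|\eta|/\sqrt n)^{1/2}$.

First we remove the restriction to $\mathcal D$. We have

$$
E_p[\xi(p-\theta,\theta);\mathcal D^c]\le|\theta|\sqrt{n_1}+V\Pr\nolimits_p[\tau_p\le n_1<\tau_{p-\theta}].
$$

On $\Theta$, $|\theta|\sqrt{n_1}\le\exp(-e^VV^{-4}/2)$. Apply (14) with $g$ the indicator of $I_{n_1}$ and $\eta=\theta$. It shows that removing the restriction changes the left side of (13) by $O(V^{-4})$ in $L^1(\mathcal C)$.

It remains to bound

$$
D_V(p)=\int_\Theta\big(h(p-\theta,\theta)-h(p,\theta)\big)\,d\lambda .
$$

Set $h(m,\theta)=0$ for $m\notin\mathcal C$. This does not affect an interior $p$ once $V$ is large. Let $N=V^{11}$. Use (T2), together with (14) for $g=\xi(\cdot,\theta)/V$ and $n=V^2/\theta^2$, to get

$$
\|h(\cdot+\eta,\theta)-h(\cdot,\theta)\|_1=O(V^{-4})\qquad\text{for }|\eta|\le|\theta|/N.
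$$

Let $A_\theta$ be the operator that averages uniformly over these shifts. Let $\phi$ be the sign of $D_V$ on $\mathcal C$, and $0$ elsewhere. We replace $h$ by $A_\theta h$, and use that $A_\theta$ is self-adjoint and $\|h\|_2\le V$:

$$
\begin{aligned}
\int_{\mathcal C}|D_V|\,dp&=\int_\Theta\!\int h(m,\theta)\big(\phi(m+\theta)-\phi(m)\big)\,dm\,d\lambda\\
&\le V\int_\Theta\|A_\theta(\phi(\cdot+\theta)-\phi)\|_2\,d\lambda+O(V^{-4}).
\end{aligned}
$$

Plancherel's theorem gives

$$
\int_{\mathbb R}\|A_\theta(\phi(\cdot+\theta)-\phi)\|_2^2\,\frac{d\theta}{|\theta|}
=\|\phi\|_2^2\int_{\mathbb R}|e^{i\omega}-1|^2\,\frac{\sin^2(\omega/N)}{(\omega/N)^2}\,\frac{d\omega}{|\omega|}=O(\ln N).
$$

On $\Theta$ we have $d\lambda\le e^{-V}d\theta/|\theta|$. By the Cauchy–Schwarz inequality,

$$
\int_{\mathcal C}|D_V|\,dp=O\big(V\sqrt{e^{-V}\ln V}+V^{-4}\big)=O(V^{-4}).
$$

Thus (13) fails on a set of measure $O(V^{-2})$, and the Borel–Cantelli lemma finishes this step.

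**Step 3 (From discarded candidates to the error).** Fix $p\notin\mathcal N$. Let $w(v)=\mu\epsilon_t\sqrt t/\sigma$, where $v_t=v$. We have

$$
\xi(p-\theta,\theta)=\int_0^{V^2/\theta^2}\frac{|\theta|}{2\sqrt t}\,\mathbf 1\{p-\theta\in I_t\}\,dt .
$$

The part with $|\theta|\sqrt t\le V^{-2}$ contributes at most $V^{-2}$. For $\theta\in\Theta$, relation (4) applies to the remaining $t$, and they lie in

$$
\mathcal T=\{t:\ V+V^{-4}/2\le v_t\le V+1-V^{-4}/2\}.
$$

Let $l_t$ be the length of $I_t\cap[p-V/\sqrt t,\,p+V/\sqrt t]$. Fubini's theorem gives

$$
\int_\Theta\xi(p-\theta,\theta)\,d\lambda\ \le\ V^{-2}+(1+O(e^{-V/2}))\int_{\mathcal T}\frac{l_t\,dt}{2\sqrt t\,\ln t}.\tag{15}
$$

Two target values $a,a'$ compatible with the $t$th announcement satisfy $|a-a'|\le\epsilon_t(a+a')$. So $l_t\le2\mu'\epsilon_t$, where $\mu'=\mu+V/\sqrt{n_1}$. The last integral in (15) is therefore at most $(\mu'/\mu)\,\sigma\int_V^{V+1}w(v)\,dv$.

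Combine this with (10) and (13), and divide by $S_p(n_1)\ge1-\delta$. With $\Delta_V=1-S_p(n_2)/S_p(n_1)$, we get

$$
\int_V^{V+1}\big(E_p[w(v)\mid\mathcal D]-\chi(v)\big)\,dv\ \ge\ -(1+O(V^{-1/2}))\frac{\sqrt2\,\beta V^{3/2}}q\,\Delta_V-O(V^{-3/2}).\tag{16}
$$

**Step 4 (Conclusion).** Suppose that (2) holds at $p$, and define

$$
F_V=1-\big((1-\delta)/S_p(n_1)\big)^{2/q}.
$$

This sequence is nonnegative and nonincreasing, and

$$
\Delta_V\le\ln\frac{S_p(n_1)}{S_p(n_2)}\le\frac q2\cdot\frac{F_V-F_{V+1}}{1-F_V}.
$$

By Jensen's inequality and (2),

$$
E_p[w(v)\mid\mathcal D]\le\sqrt{2(1-F_V)\big(\Lambda(v)+r(\ln v)+O(V^{-1/3})\big)}.
$$

The last bracket exceeds $V$ for $v\in[V,V+1]$. Using $\sqrt{2a}\le\chi+(a-\chi^2/2)/\chi$, we obtain

$$
E_p[w(v)\mid\mathcal D]-\chi(v)\le\frac{r(\ln v)-\ln\beta-VF_V+O(V^{-1/3})}{\chi(v)}.
$$

Interpolate $F_V$ linearly to a function $F$, and put $y(s)=e^sF(e^s)\ge0$. For $V<e^s<V+1$, we have $y-y'=e^{2s}(F_V-F_{V+1})\ge0$. Substitute these bounds in (16), and multiply by $\sqrt{2V}=(1+O(V^{-1/2}))\chi(v)$. For such $s$, this gives

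$$
r(s)+O(V^{-1/3})\ \ge\ \ln\beta+(1+O(V^{-1/2}))\,y-(1+O(V^{-1/2}))\frac{\beta\,(y-y')}{1-F_V}.\tag{17}
$$

First take $\beta=(1-\delta)^{2/q}/4$. Since $1-F_V\ge(1-\delta)^{2/q}$, inequality (17) gives $\frac34y-\frac12(y-y')\le O(1)$. That is, $y'\le-y/2+O(1)$. Hence $y$ is bounded and $F_V=O(1/V)$.

The coefficient of $y-y'$ in (17) is now $\beta(1+O(V^{-1/2}))$, and the extra factor can be absorbed by rescaling $\beta$. So for any prescribed compact range of $\beta$ there is a $C\ge0$ such that, with $\tilde r=r+Ce^{-s/3}$,

$$
\tilde r(s)\ge\ln\beta+y-\beta(y-y')
$$

for almost all large $s$ and all $\beta$ in that range. Use the range $[e^{\inf r-\sup y},\,e^{2+\sup r}]$, and choose $\beta=\exp(1+\tilde r(s)-y(s))$. The result is (3), so $r$ is admissible. $\square$

### 4.3 Efficiency

Let $T_\epsilon$ be the first step with $\epsilon_t\le\epsilon$. This is the time at which the estimator delivers an $(\epsilon,\delta)$-approximation. With $v=\ln\ln\epsilon^{-2}$, consider the bound

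$$
E_p[T_\epsilon]\ \le\ \frac{2(1-\delta)\sigma^2}{\epsilon^2\mu^2}\Big(v+\frac52\ln v-\frac12\ln\pi+r(\ln v)+O(v^{-1/3})\Big)\qquad(\epsilon\to0).\tag{18}
$$

**Theorem 3.** *If $r$ is admissible, some frequency estimator satisfies (18) at every $p$. Otherwise, every frequency estimator violates (18) at almost every $p$.*

**Proof.** Take $q=2$ throughout.

For the upper bound, use the estimator of Theorem 1. By continuity, there is a large $t_*$ with $\mu\epsilon\sqrt{t_*}/\sigma=\psi_{t_*}=:\psi$. By (4), we may identify $v$ with $v_{t_*}$. Use the notation of Step 3 of that proof, and set

$$
T^*=t_*\big(1-(G-v^{-1/3})/\psi^2\big)^2\ \ge\ t_*(1-2K/\psi^2).
$$

We have $E_p[T_\epsilon]\le1+\sum_{t\ge1}\Pr_p[w_t>\psi\sqrt{t/t_*}]$. Split the sum into four parts.

- The terms with $t\le t_*/v^2$ total at most $t_*/v^2$.
- For $t$ near $t_*$, (7) bounds each term by $\rho\Pr[T^*>t]+O(v^{-5})$.
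- For $t$ between these two ranges, $\Pr[T^*>t]=1$. The same bound follows from (7), centered at $t$ and with $x=0$, because $R(v_t)=R(v)+O(v^{-2})$.
- For the remaining $t$, we have $\psi\sqrt{t/t_*}\ge\psi+\frac\psi2\ln(t/t_*)$, while $\psi\le\psi_t\le\psi+O(\ln(t/t_*)/\ln t_*)$. Thus $\psi\sqrt{t/t_*}\ge\psi_t+1/\psi_t$, and these terms total $O(1)$ by (9).

Therefore

$$
E_p[T_\epsilon]\le\rho E[T^*]+O(t_*/v^2)\le(1-\delta)t_*\big(1+R(v)-2/\psi^2+O(v^{-4/3})\big).
$$

The calculation in Step 4 of Theorem 1 turns this into (18).

For the lower bound, return to (15). The intervals are nested, so $t\ge T_\epsilon$ implies $l_t\le2\mu'\epsilon$. Hence

$$
l_t\le2\mu'\int_0^{V/(\mu'\sqrt t)}\mathbf 1\{t<T_\epsilon\}\,d\epsilon .
$$

The part with $\epsilon\sqrt t\le V^{-2}$ contributes $O(V^{-2})$ to (15). On the rest, (4) gives $v(\epsilon)\in[V,V+1]$ and $\ln t=(1+O(e^{-V/2}))\ln\epsilon^{-2}$. Integrating first over $t$, we get

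$$
\int_{\mathcal T}\frac{l_t\,dt}{2\sqrt t\,\ln t}\le O(V^{-2})+(1+O(e^{-V/2}))\int_V^{V+1}\mu\epsilon\sqrt{T_\epsilon}\;dv,\qquad v=v(\epsilon).
$$

So (16) also holds for $w(v)=\mu\epsilon\sqrt{T_\epsilon}/\sigma$. Bound (18) is exactly the second-moment bound on this $w$ needed in Step 4 of Theorem 2. That step shows that $r$ is admissible. $\square$

## 5 Case Study (2): Advantage Estimation

Now $p\in(1/2,1)$, $\mu=p-1/2$ and $\sigma^2=1/4-\mu^2$.

**Theorem 4.** *For advantage estimation, consider either of the bounds (2) and (18). If $r$ is admissible, some estimator satisfies that bound at every $\mu\in(0,1/2)$. Otherwise, every estimator violates it at almost every $\mu$.*

**Proof.** For the upper bound, run Figure 1 with $p_0=1/2$ and the same thresholds. For $m>1/2$, the time $\tau_m$ is unchanged, and so is (6). The target enters only through the second inequality of (8). That inequality still holds, because $I_t\subset W$ implies $a+b\ge2(\mu-t^{-1/3})$ in Figure 1.

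For the lower bound, the announcements again impose linear inequalities on $m$, so the $I_t$ are nested intervals. Take $\mathcal C\subset(1/2,1)$. Steps 1 and 2 of Theorem 2 do not involve the target. The remaining steps, and the proof of Theorem 3, were written in terms of $\mu$ and apply unchanged. $\square$

## 6 Applications

The recipe in [8] assigns failure probability $\delta/(t(t+1))$ to step $t$. Our lower bound determines how an optimal estimator must divide its allowance. Call an estimator *$q$-optimal at $p$* if it satisfies (2) at $p$ for every positive constant $r$. Call it *time-optimal at $p$* if it does so for (18).

**Corollary 1.** *Fix an estimator for either task. For almost every $p$, if it is $q$-optimal at $p$, then*

$$
\Pr\nolimits_p[\text{the first } t \text{ announcements are true}]=(1-\delta)\Big(1+\frac{q+o(1)}{2\ln\ln t}\Big).
$$

*Time-optimality forces the same formula with $q=2$. In particular, at almost every $p$ the estimator is not both $1$-optimal and time-optimal.*

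**Proof.** The function $y$ in Step 4 of Theorem 2 does not depend on $r$. For every $\eta>0$, it eventually satisfies $y'\le y-e^{y-1-2\eta}$ almost everywhere.

Given $\gamma\in(0,1)$, choose $\eta$ so small that the right side is below a negative constant whenever $|y-1|\ge\gamma$. Then $y$ cannot fall below $1-\gamma$ at a large $s$, since it would later become negative. It must also eventually stay at or below $1+\gamma$. Thus $y\to1$, that is, $VF_V\to1$. The formula follows from the definition of $F_V$ and the monotonicity of $S_p$. $\square$

An optimal estimator must therefore keep failure probability of order $1/\ln\ln t$ for the steps after $t$, whereas the schedule in [8] keeps $\delta/(t+1)$.

## References

[1] S. Agrawal, A. Ram, and A. Ramdas, On stopping times of power-one sequential tests: tight lower and upper bounds, arXiv:2504.19952, version of 2026.

[2] P. Dagum, R. Karp, M. Luby, and S. Ross, An optimal algorithm for Monte Carlo estimation, *SIAM J. Comput.* 29(5), pp.1484–1496, 2000.

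[3] D.A. Darling and H. Robbins, Confidence sequences for mean, variance, and median, *Proc. National Academy of Sciences USA* 58, pp.66–68, 1967.

[4] J. Duchi and S. Haque, An information-theoretic lower bound in time-uniform estimation, in *Proc. 37th Conference on Learning Theory*, PMLR 247, pp.1486–1500, 2024.

[5] P. Erdős, On the law of the iterated logarithm, *Annals of Mathematics* 43, pp.419–436, 1942.

[6] R.H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, *Annals of Mathematical Statistics* 35, pp.36–72, 1964.

[7] A. Garivier, Informational confidence bounds for self-normalized averages and applications, in *Proc. IEEE Information Theory Workshop*, 2013.

[8] R. Gavaldà and O. Watanabe, Sequential sampling algorithms: unified analysis and lower bounds, Technical Report ALCOMFT-TR-02-116, 2002.

[9] E. Hille, Non-oscillation theorems, *Transactions of the American Mathematical Society* 64, pp.234–252, 1948.

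[10] S.R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, Time-uniform, nonparametric, nonasymptotic confidence sequences, *Annals of Statistics* 49, pp.1055–1080, 2021.

[11] M. Huber, Tight relative estimation in the mean of Bernoulli random variables, arXiv:2210.12861, 2022.

[12] H.R. Lerche, The shape of Bayes tests of power one, *Annals of Statistics* 14, pp.1030–1048, 1986.

[13] F. Orabona, Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization, arXiv:2610.25821, 2026.

[14] F. Orabona and K.-S. Jun, Tight concentrations and confidence sequences from the regret of universal portfolio, *IEEE Transactions on Information Theory* 70, pp.436–455, 2024.

[15] J.W. Pratt, Length of confidence intervals, *Journal of the American Statistical Association* 56, pp.549–567, 1961.

[16] H. Robbins, Statistical methods related to the law of the iterated logarithm, *Annals of Mathematical Statistics* 41, pp.1397–1409, 1970.

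[17] S. Shekhar and A. Ramdas, On the near-optimality of betting confidence sets for bounded means, arXiv:2310.01547, 2023.
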